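\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}

\newcommand{\m}{\mathcal}
\newcommand{\ve}{\mathbf}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\mmse}{\operatorname{mmse}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{An Erasure-Based Outer Bound for Linear and Systematic Zero-Error Codes on the Binary Adder Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\parskip 3pt

\maketitle

\begin{abstract}
Suppose that one user of the binary adder channel transmits with zero error at a rate approaching one. The other user can then attain rate $1/4$ with a linear codebook. By a 1978 bound of Weldon, no linear or systematic codebook can have rate above $0.37$. We lower this bound to $0.273$ for linear codebooks, which closes four fifths of the gap, and to $0.319$ for systematic ones. For linear codebooks in which every coordinate is repeated, the optimal rate is shown to be exactly $1/4$, whereas systematic codebooks can exceed $1/4$. The main tool is a posterior matching coupling between the two users, which we compare with an erasure channel from both ends.
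\end{abstract}

\section{Introduction}\label{sec:intro}

Two codebooks $\m{C}_1,\m{C}_2\subseteq\{0,1\}^n$ form a \emph{zero-error codebook pair} for the binary adder channel if the real sums $\ve{a}+\ve{b}$, with $\ve{a}\in\m{C}_1$ and $\ve{b}\in\m{C}_2$, are all different. Their rates are $R_i=\frac1n\log|\m{C}_i|$, with logarithms in base $2$. The set of attainable rate pairs has been studied since the work of Lindstr\"om~\cite{Lindstrom69}, and is still unknown. Zhang~\cite{Zhang26} showed that the zero-error sum-capacity is smaller than the Shannon value $\frac32$, and Yu~\cite{Yu26} placed it between $1.3186$ and $1.4801$.

Much of the work on outer bounds concerns the corner $R_1\to1$, where the Shannon limit is $R_2=\frac12$. Urbanke and Li~\cite{UL98} obtained $0.4922$. Ordentlich and Shayevitz~\cite{OS15} went below $0.48$ with a soft Sauer-Perles-Shelah lemma. Austrin, Kaski, Koivisto and Nederlof~\cite{AKKN18} reached $0.4228$, and their approach was refined in~\cite{OPS20,YAC24}. In the other direction, Kasami, Lin, Wei and Yamamura~\cite{KLWY83} attained $R_2=\frac14$, and Wiman~\cite{Wiman17} attained $0.2563$, as reported in~\cite{Yu26}.

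The argument of~\cite{OS15} grew out of a bound for structured codebooks. Say that $S\subseteq[n]$ is \emph{evenly shattered} by $\m{C}$ if all $2^{|S|}$ binary patterns occur equally often as projections $\ve{c}(S)$ of words $\ve{c}\in\m{C}$. A codebook is \emph{systematic} if it evenly shatters a set of size $\log|\m{C}|$. Every linear codebook, i.e., every subspace of $\mathbb{F}_2^n$, is systematic. Weldon~\cite{Weldon78} proved that $R_1\leq(1-R_2)\log3$ when $\m{C}_2$ is systematic; see also~\cite{KL78} for the linear case.

Let $C_{\rm lin}$ be the largest limit of $R_2$ along sequences of zero-error codebook pairs with $R_1\to1$ and $\m{C}_2$ linear. Define $C_{\rm sys}$ in the same way for systematic $\m{C}_2$. No structure is imposed on $\m{C}_1$. As far as we know, the best bounds in the literature are
\begin{align*}
\tfrac14\leq C_{\rm lin}\leq C_{\rm sys}\leq 1-\tfrac{1}{\log3}\approx0.369 .
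\end{align*}

Throughout, we write
\begin{align*}
\varepsilon\triangleq1-R_1,\qquad \delta\triangleq\sqrt{\tfrac{\ln2}{2}\,\varepsilon}.
\end{align*}
Let $h$ be the binary entropy function. Set $\xi(t)\triangleq h(t)+t$ for $0\leq t\leq\frac23$, and $\xi(t)\triangleq\log3$ for larger $t$. The function $\xi$ is concave and nondecreasing, and tends to zero with $t$. Our main result concerns linear codebooks.

\begin{theorem}\label{thm:lin}
Any zero-error codebook pair in which $\m{C}_2$ is linear satisfies
\begin{align*}
R_2<0.273+\varepsilon+\delta .
\end{align*}
\end{theorem}

Without linearity, the same method gives a bound in terms of shattering.

\begin{theorem}\label{thm:sys}
Any zero-error codebook pair in which $\m{C}_2$ evenly shatters a set of size $n\alpha$ satisfies
\begin{align*}
R_2\leq0.35-0.1\,\alpha+\xi(\delta).
\end{align*}
In particular, $R_2<0.319+\xi(\delta)$ if $\m{C}_2$ is systematic.
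\end{theorem}

The case $\alpha=0$ applies to every codebook. For two further classes we obtain the constant $\frac14$ itself.

\begin{theorem}\label{thm:quarter}
Let $(\m{C}_1,\m{C}_2)$ be a zero-error codebook pair.

(a) If $\m{C}_2$ is linear, and each nonzero column of its generator matrix occurs at least twice, then $R_2\leq\frac14+\varepsilon+\delta$.

(b) Let $\ve{B}$ be uniform on $\m{C}_2$. Let $S$ be independent of $\ve{B}$, and contain each coordinate independently with probability $\frac14$. If $H(\ve{B}(S)|S)\geq n(\frac14-\eta)$, then
\begin{align*}
R_2\leq\tfrac14+\xi\big(\delta+\sqrt{2\eta\ln2}\big).
\end{align*}
\end{theorem}

By part (b), a codebook that beats $\frac14$ at the corner must have an entropy deficit of order $n$ on a random quarter of the coordinates. The next proposition shows that part (a) is tight, and that it does not extend to all systematic codebooks. Its first claim recovers the rate pair of~\cite{KLWY83}.

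\begin{proposition}\label{prop:inner}
With $R_1\to1$, the rate $R_2=\frac14$ can be approached by codebooks as in Theorem~\ref{thm:quarter}(a), and a rate $R_2>0.253$ can be approached by systematic codebooks.
\end{proposition}

Altogether,
\begin{align*}
0.25\leq C_{\rm lin}\leq0.273,\qquad 0.253<C_{\rm sys}\leq0.319 .
\end{align*}
We do not determine either constant exactly.

\section{Proofs of Theorems \ref{thm:lin}--\ref{thm:quarter}}

\subsection{Motivation}

Let $\m{C}_2$ be linear of dimension $k$. For $S\subseteq[n]$, let $\rk(S)$ be the rank of the columns of a generator matrix indexed by $S$. Define
\begin{align*}
\rho(\ve{a})\triangleq\min_{\ve{b}\in\m{C}_2}\rk\big(\supp(\ve{a}\oplus\ve{b})\big).
\end{align*}
We will see that when $R_1\to1$, the dimension $k$ cannot exceed the average of $\rho$ over the cube by more than $o(n)$. So we wish to approximate a uniformly random word by a codeword, with the disagreements on a set of small rank.

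One way is to copy $\ve{a}$ on an information set, as in~\cite{Prange62}. On average, half of the other coordinates then disagree. This gives $k\leq(n-k)/2+o(n)$, or $R_2\leq\frac13$ in the limit.

A better way would be to start from a random codeword and flip each bit with probability $\frac14$. The result is nearly uniform if a random quarter of the columns is nearly independent, but in general it is not. We will therefore adjust the flip probabilities sequentially, so that the result is exactly uniform. The adjustment causes extra disagreements. However, it is needed only when the next bit can be predicted from the past, and predictability lowers the rank of a random set of coordinates. We show that the second effect pays for most of the first.

\subsection{From Codebook Pairs to Couplings}

We use Marton's transportation inequality~\cite{Marton86} in the following form. A random vector in $\{0,1\}^n$ with entropy at least $n(1-\gamma)$ can be coupled with a uniform vector so that their expected Hamming distance is at most $n\sqrt{\gamma\ln2/2}$. The counting in part (b) below follows~\cite{Tilborg78,KL78}; see also~\cite{AKKN18}.

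\begin{lemma}\label{lem:reduce}
Let $(\m{C}_1,\m{C}_2)$ be a zero-error codebook pair.

(a) Let $\ve{A},\ve{B}\in\{0,1\}^n$ be jointly distributed, with $\ve{B}$ uniform on $\m{C}_2$ and $H(\ve{A})\geq n(1-\gamma)$. Then
\begin{align*}
R_2\leq\tfrac1nI(\ve{B};\ve{B}-\ve{A})+\xi\Big(\delta+\sqrt{\tfrac{\ln2}{2}\gamma}\Big).
\end{align*}

(b) If $\m{C}_2$ is linear and $\ve{A}$ is uniform on $\{0,1\}^n$, then
\begin{align*}
R_2\leq\tfrac1n\E\rho(\ve{A})+\varepsilon+\delta .
\end{align*}
\end{lemma}

\begin{proof}
The real differences $\ve{b}-\ve{a}$ between words of the two codebooks are distinct, since $\ve{b}-\ve{a}=\ve{b}'-\ve{a}'$ implies $\ve{a}'+\ve{b}=\ve{a}+\ve{b}'$. Let $\ve{A}^*$ be uniform on $\m{C}_1$.

(a) Couple both $\ve{A}$ and $\ve{A}^*$ with one uniform vector by Marton's inequality. Their expected distance is then at most $nt$, where $t=\delta+\sqrt{\gamma\ln2/2}$. Since $\ve{B}$ is a function of $\ve{B}-\ve{A}^*=(\ve{B}-\ve{A})+(\ve{A}-\ve{A}^*)$, we have
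\begin{align*}
H(\ve{B}|\ve{B}-\ve{A})\leq H(\ve{A}-\ve{A}^*)\leq n\xi(t).
\end{align*}
The last step uses subadditivity of entropy and concavity of $\xi$.

(b) The function $\rho$ is constant on each coset $K$ of $\m{C}_2$. Choose $\ve{u}\in K$ whose support has rank $\rho(K)$. For $\ve{a}\in\m{C}_1\cap K$, put $\ve{b}=\ve{a}\oplus\ve{u}\in\m{C}_2$. The difference $\ve{b}-\ve{a}$ equals $2\ve{b}-\ve{1}$ on $\supp\ve{u}$ and vanishes elsewhere, so it takes at most $2^{\rho(K)}$ values. Hence $|\m{C}_1\cap K|\leq2^{\rho(K)}$. Conditioning on the coset of $\ve{A}^*$ gives
\begin{align*}
nR_1=H(\ve{A}^*)\leq n(1-R_2)+\E\rho(\ve{A}^*).
\end{align*}
Changing one bit changes $\rho$ by at most one, so Marton's inequality gives $\E\rho(\ve{A}^*)\leq\E\rho(\ve{A})+n\delta$.
\end{proof}

\subsection{Posterior Matching and the Erasure Channel}

In the rest of this section and in Section~\ref{sec:letter}, the bits of random vectors are written as $\pm1$. We write $A^{j}=(A_1,\ldots,A_j)$, $A_i^j=(A_i,\ldots,A_j)$, and $\mmse(V|W)\triangleq\E\Var(V|W)$.

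Let $\ve{B}$ be a random vector in $\{\pm1\}^n$, and fix $p_1,\ldots,p_n\in(0,1)$. Generate $\ve{A}\in\{\pm1\}^n$ one coordinate at a time by
\begin{align}\label{eq:channel}
\Pr(A_j=a\,|\,\ve{B},A^{j-1})=\frac{1+a\,\kappa_j(B_j-x_j)}{2}.
\end{align}
Here $\kappa_j\geq0$ and $x_j\in[-1,1]$ are functions of $A^{j-1}$ that satisfy
\begin{align}\label{eq:cond}
\kappa_j^2\Big(1+\frac{p_j}{1-p_j}\,x_j^2\Big)\leq p_j .
\end{align}
By the Cauchy-Schwarz inequality, \eqref{eq:cond} implies $\kappa_j(1+|x_j|)\leq1$, so~\eqref{eq:channel} is a probability.

Independently of $(\ve{A},\ve{B})$, let $S\subseteq[n]$ contain each $j$ independently with probability $p_j$. Put $Z_j=B_j$ for $j\in S$, and $Z_j=0$ otherwise.

The following lemma is an instance of the ``less noisy'' comparison~\cite{KM77} with an erasure channel; see~\cite{PW17,Sam16}. We include a proof, since we need it with feedback and for two measures of uncertainty.

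\begin{lemma}\label{lem:less}
For every $j$,
\begin{align*}
H(B_j|Z^{j-1})&\leq H(B_j|A^{j-1}),\\
\mmse(B_j|Z^{j-1})&\leq\mmse(B_j|A^{j-1}).
\end{align*}
\end{lemma}

\begin{proof}
Consider first one use $B\to A$ of~\eqref{eq:channel}, with constants $\kappa,x,p$ satisfying~\eqref{eq:cond}. The maximum of $1-\mu^2+p(\mu-x)^2$ over real $\mu$ is $1+px^2/(1-p)$. Therefore
\begin{align}\label{eq:allmu}
\kappa^2(1-\mu^2)\leq p\big(1-\kappa^2(\mu-x)^2\big)\quad\text{for all }\mu .
\end{align}
Let $V\to B\to A$ be a Markov chain, with $V$ binary. Differentiating twice and using~\eqref{eq:allmu} shows that
\begin{align*}
\mu\mapsto p\,h\Big(\frac{1-\mu}{2}\Big)-h\Big(\frac{1-\kappa(\mu-x)}{2}\Big)
\end{align*}
is concave on $[-1,1]$. Jensen's inequality, applied to $\E[B|V]$, gives
\begin{align}\label{eq:sdpi}
I(V;A)\leq p\,I(V;B).
\end{align}
Next let $\mu=\E B$, and write $\E[V|B]=\E V+\beta(B-\mu)$. The covariance of $V$ and $A$ is $\beta\kappa(1-\mu^2)$. Since $A$ is binary, for $|\mu|<1$ we get from~\eqref{eq:allmu} that
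\begin{align}\label{eq:var}
\Var\E[V|A]=\frac{\beta^2\kappa^2(1-\mu^2)^2}{1-\kappa^2(\mu-x)^2}\leq p\,\Var\E[V|B].
\end{align}
For $|\mu|=1$ both variances vanish. The right sides of~\eqref{eq:sdpi} and~\eqref{eq:var} are the reductions in entropy and in mean square error that result from revealing $B$ with probability $p$.

Now fix $i<j$, and condition on $(A^{i-1},Z_{i+1}^{j-1})$. This fixes $\kappa_i$ and $x_i$, and $B_j\to B_i\to A_i$ is a Markov chain under the conditional law. The event $i\in S$ remains independent of $\ve{B}$. Hence replacing the observation $(A^{i},Z_{i+1}^{j-1})$ by $(A^{i-1},Z_{i}^{j-1})$ increases neither measure of uncertainty about $B_j$. Apply this for $i=j-1,\ldots,1$.
\end{proof}

For Theorems~\ref{thm:lin} and~\ref{thm:sys} we take $\ve{B}$ uniform on $\m{C}_2$ and
\begin{align*}
x_j=M_j\triangleq\E[B_j|A^{j-1}].
\end{align*}
Then $\E[A_j|A^{j-1}]=0$, so \emph{$\ve{A}$ is exactly uniform}. Using the current posterior to make the outputs i.i.d.\ is the principle of posterior matching~\cite{SF11}. Let
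\begin{align*}
\ve{Y}\triangleq\tfrac12(\ve{B}-\ve{A}),\qquad U\triangleq\supp\ve{Y}.
\end{align*}
The vector $\ve{Y}$ is the difference that appears in Lemma~\ref{lem:reduce}(a). It equals $\ve{B}$ on the disagreement set $U$, and vanishes elsewhere. Given $(\ve{B},A^{j-1})$, the probability that $j\in U$ is
\begin{align}\label{eq:Q}
Q_j=\frac{1-\kappa_j(1-B_jM_j)}{2}.
\end{align}

We place first the coordinates of an evenly shattered set. For these, $B_j$ is uniform and independent of $(B^{j-1},A^{j-1})$, so $M_j=0$. On them we always choose
\begin{align}\label{eq:first}
p_j=\tfrac14,\quad\kappa_j=\tfrac12,\quad\text{so that}\quad Q_j=\tfrac14 .
\end{align}

\subsection{The Rank of the Disagreement Set}

\begin{lemma}\label{lem:rank}
For any linear codebook of length $n$ and dimension $k$, and uniform $\ve{A}$,
\begin{align*}
\E\rho(\ve{A})\leq\tfrac14k+0.28163\,(n-k).
\end{align*}
\end{lemma}

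\begin{proof}
Use the coupling above, with an information set placed first. Since $\rho(\ve{A})\leq\rk(U)$, it suffices to bound $\E\rk(U)$.

Given $Z^{j-1}$, the bit $B_j$ is determined if column $j$ is spanned by the columns in $S\cap[j-1]$, and is uniform otherwise. The probability of the second case is thus $\mmse(B_j|Z^{j-1})$. By Lemma~\ref{lem:less},
\begin{align}\label{eq:rankS}
\E\rk(S)&=\sum_jp_j\mmse(B_j|Z^{j-1})\nonumber\\
&\leq\sum_jp_j\,\E(1-M_j^2).
\end{align}

We now turn $S$ into $U$, one coordinate at a time. Let $T_j=(U\cap[j-1])\cup(S\setminus[j])$, and let $J_j$ be the indicator that column $j$ is not spanned by the columns in $T_j$. Telescoping gives
\begin{align*}
\rk(U)-\rk(S)=\sum_j\big(1_{\{j\in U\}}-1_{\{j\in S\}}\big)J_j .
\end{align*}
Given $(\ve{B},A^{j-1},S\setminus[j])$, the $j$th term has mean $(Q_j-p_j)J_j$. Together with~\eqref{eq:rankS}, this yields
\begin{align}\label{eq:linsum}
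\E\rk(U)\leq\sum_j\E\big[p_j(1-M_j^2)+(Q_j-p_j)^+\big].
\end{align}
By~\eqref{eq:first}, each of the first $k$ terms equals $\frac14$.

For $j>k$ choose
\begin{align*}
p_j=0.28,\qquad\kappa_j=0.529-0.103M_j^2 .
\end{align*}
Condition~\eqref{eq:cond} holds because
\begin{align*}
\sqrt{0.28}\,\big(1+\tfrac7{18}x^2\big)^{-1/2}&\geq\sqrt{0.28}\,\big(1-\tfrac7{36}x^2\big)\\
&\geq0.529-0.103x^2 .
\end{align*}
Condition on $A^{j-1}$, and write $x=|M_j|$ and $\kappa=\kappa_j$. With probability $\frac{1-x}2$ we have $Q_j=\frac12(1-\kappa(1+x))$, which is below $0.28$ since $\kappa(1+x)\geq0.529$. Otherwise $Q_j=\frac12(1-\kappa(1-x))$. If this is also at most $0.28$, the conditional mean of the $j$th term of~\eqref{eq:linsum} is at most $0.28$. If not, that mean equals
\begin{align*}
&(1-x^2)\big(0.28-\tfrac\kappa4\big)+0.11(1+x)\\
&\quad=0.25775+0.11x-0.122x^2-0.02575x^4\\
&\quad\leq0.258585+0.11x-0.13127x^2\\
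&\quad\leq0.258585+\frac{0.11^2}{4\cdot0.13127}<0.28163 ,
\end{align*}
where we used $x^4\geq0.36x^2-0.0324$.
\end{proof}

\subsection{A Single-Letter Inequality for Nonlinear Codebooks}

Without linearity, rank must be replaced by mutual information, and the set $U$ itself may carry information about $\ve{B}$. The next lemma accounts for this. It is proved in Section~\ref{sec:letter}.

\begin{lemma}\label{lem:letter}
Let $B\in\{\pm1\}$, $M$ and $G$ be finitely valued random variables with $\E[B|M]=M$. Let $\kappa=0.458$ and $Q=\frac12(1-\kappa(1-BM))$. Given $(B,M,G)$, let $Y=B$ with probability $Q$, and $Y=0$ otherwise. Then
\begin{align*}
0.3H(B|M)+H(Y|G)-\E h(Q)-0.3H(B|G)\leq0.35 .
\end{align*}
\end{lemma}

\subsection{Putting it Together}

\begin{proof}[Proof of Theorem~\ref{thm:lin}]
Lemmas~\ref{lem:reduce}(b) and~\ref{lem:rank} give
\begin{align*}
R_2\leq\tfrac14R_2+0.28163(1-R_2)+\varepsilon+\delta .
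\end{align*}
Rearrange, and note that $0.28163/1.03163<0.273$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sys}]
Use~\eqref{eq:first} on the $n\alpha$ evenly shattered coordinates. On the others take $p_j=0.3$ and $\kappa_j=0.458$, which satisfy~\eqref{eq:cond} since $0.458^2<0.21$. By Lemma~\ref{lem:less},
\begin{align*}
I(\ve{B};\ve{Z})=\sum_jp_jH(B_j|Z^{j-1})\leq\sum_jp_jH(B_j|M_j).
\end{align*}
Let $G_j=(Y^{j-1},Z_{j+1}^n)$. Turning $\ve{Z}$ into $\ve{Y}$ one coordinate at a time gives
\begin{align*}
I(\ve{B};\ve{Y})-I(\ve{B};\ve{Z})=\sum_j\big[I(\ve{B};Y_j|G_j)-I(\ve{B};Z_j|G_j)\big].
\end{align*}
Here $I(\ve{B};Z_j|G_j)=p_jH(B_j|G_j)$. Also, $(\ve{B},Y^{j-1})$ determines $A^{j-1}$, so $H(Y_j|\ve{B},G_j)=\E h(Q_j)$. Therefore
\begin{align*}
I(\ve{B};\ve{Y})\leq\sum_j\big[&p_jH(B_j|M_j)+H(Y_j|G_j)\\
&-\E h(Q_j)-p_jH(B_j|G_j)\big].
\end{align*}
On an evenly shattered coordinate we have $H(Y_j|G_j)=h(\frac14)+\frac14H(B_j|G_j)$, and the term equals $\frac14$. Every other term is at most $0.35$ by Lemma~\ref{lem:letter}. Now apply Lemma~\ref{lem:reduce}(a) with $\gamma=0$. For a systematic codebook take $\alpha=R_2$, and note that $0.35/1.1<0.319$.
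\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quarter}]
(a) Zero columns do not affect ranks. Group the other coordinates into classes of equal columns, of sizes $s_i\geq2$. For uniform $\ve{A}$, let $T$ be the set of classes on which $\ve{A}$ is constant, and let $\overline{T}$ be the set of remaining classes. The classes belong to $T$ independently, with probabilities $2^{1-s_i}\leq\frac12$.

Choose a codeword that agrees with $\ve{A}$ on a maximal linearly independent set of classes in $T$. This shows that
\begin{align*}
\rho(\ve{A})\leq\rk(\overline{T})+|T|-\rk(T).
\end{align*}
The set function $|T|-\rk(T)$ is nondecreasing, and $\overline{T}$ stochastically dominates $T$. Hence
\begin{align*}
\E\rho(\ve{A})\leq\E|\overline{T}|=\sum_i(1-2^{1-s_i})\leq\sum_i\frac{s_i}4\leq\frac n4 ,
\end{align*}
and Lemma~\ref{lem:reduce}(b) applies.

(b) Use~\eqref{eq:channel} with $x_j=0$, $\kappa_j=\frac12$ and $p_j=\frac14$ for all $j$. This is a memoryless binary symmetric channel with crossover probability $\frac14$. Such a channel does not decrease the entropy of a bit, so Lemma~\ref{lem:less} gives
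\begin{align*}
H(\ve{A})\geq\sum_jH(B_j|A^{j-1})\geq4I(\ve{B};\ve{Z})\geq n(1-4\eta).
\end{align*}
Moreover, $\frac12(\ve{B}-\ve{A})$ reveals each bit of $\ve{B}$ independently with probability $\frac14$, so $I(\ve{B};\ve{B}-\ve{A})\leq n/4$. Apply Lemma~\ref{lem:reduce}(a) with $\gamma=4\eta$.
\end{proof}

\section{Proof of Lemma \ref{lem:letter}}\label{sec:letter}

Note that $0\leq Q\leq\frac12$. Let $\psi(q)=\frac32q+(q-0.425)^+$. The lemma follows by adding the two inequalities
\begin{align}
H(Y|G)-0.3H(B|G)-\E\psi(Q)&\leq0.485,\label{eq:partG}\\
0.3H(B|M)-\E h(Q)+\E\psi(Q)&\leq-0.1359 .\label{eq:partM}
\end{align}

To prove~\eqref{eq:partG}, condition on a value of $G$. Let $b$ be a least likely value of $B$, and let $\pi\leq\frac12$ be its probability. For $\sigma\geq0$, consider the distribution on $(0,-b,b)$ proportional to $(1,2^{-3/2},2^{-3/2-\sigma})$. Entropy is at most cross-entropy, so
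\begin{align*}
H(Y)\leq N(\sigma)+\tfrac32\E Q+\sigma\,\E\big[Q\,1_{\{B=b\}}\big],
\end{align*}
where $N(\sigma)=\log(1+2^{-3/2}+2^{-3/2-\sigma})$. For $0\leq q\leq\frac12$ we have
\begin{align*}
\sigma q-(q-0.425)^+\leq w(\sigma)\triangleq\max\{0.425\sigma,\ \tfrac\sigma2-0.075\}.
\end{align*}
The conditional version of the left side of~\eqref{eq:partG} is therefore at most
\begin{align*}
\Phi(\sigma,\pi)\triangleq N(\sigma)+\pi w(\sigma)-0.3h(\pi).
\end{align*}
This function is convex in $\pi$. So it suffices to cover $[0,\frac12]$ by intervals, choose one $\sigma$ for each, and check the endpoints. The values below are rounded up.
\begin{center}
\begin{tabular}{c|c|c|c}
interval for $\pi$ & $\sigma$ & $\Phi$, left end & $\Phi$, right end\\ \hline
$[0,\,0.1]$ & $3$ & $0.4832$ & $0.4850$\\
$[0.1,\,0.15]$ & $2$ & $0.4799$ & $0.4839$\\
$[0.15,\,0.2]$ & $1.5$ & $0.4825$ & $0.4827$\\
$[0.2,\,0.35]$ & $1$ & $0.4823$ & $0.4824$\\
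$[0.35,\,0.5]$ & $0.25$ & $0.4802$ & $0.4764$
\end{tabular}
\end{center}
Averaging over $G$ gives~\eqref{eq:partG}.

To prove~\eqref{eq:partM}, condition on a value of $M$, and put $x=|M|$ and $z=x^2$. Let
\begin{align*}
c(u)\triangleq1-h\Big(\frac{1-u}2\Big)=\frac1{\ln2}\sum_{i\geq1}\frac{u^{2i}}{2i(2i-1)} .
\end{align*}
The conditional entropy of $B$ is $1-c(x)$, and truncating the series gives
\begin{align}\label{eq:clow}
0.3\,c(x)\geq0.2164z+0.036z^2+0.0144z^3+0.0077z^4 .
\end{align}

Next, $h(Q)=1-c(u)$ with $u=\kappa(1-BM)\in[0,0.916]$. The ratio $\big(c(u)\ln2-\frac{u^2}2-\frac{u^4}{12}\big)/u^6$ increases with $u$, and equals $0.0689\ldots$ at $u=0.916$. On our range we thus have
\begin{align*}
c(u)\ln2\leq\tfrac12u^2+\tfrac1{12}u^4+0.07u^6 .
\end{align*}
The second, fourth and sixth moments of $1-BM$ are
\begin{align*}
1-z,\quad(1-z)(1+3z),\quad(1-z)(1+10z+5z^2).
\end{align*}
Substituting $\kappa=0.458$, we obtain
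\begin{align}\label{eq:cup}
\E c(u)\leq(1-z)(0.15754+0.0252z+0.0047z^2).
\end{align}
Finally, $\frac32\E Q=0.75-0.3435(1-z)$. Together with~\eqref{eq:clow} and~\eqref{eq:cup}, this yields
\begin{align*}
0.3(1-c(x))-\E h(Q)+\tfrac32\E Q\leq-0.1359-P(x),
\end{align*}
where
\begin{align*}
P(x)=0.0052x^2+0.0565x^4+0.019x^6+0.0077x^8 .
\end{align*}

Since $Q\leq0.271+0.229x$ and $P\geq0$, it remains to show that $P(x)\geq0.229x-0.154$ on $[0,1]$. The polynomial $P$ is convex, with $P(0.85)=0.04251\ldots$ and $P'(0.85)=0.2179\ldots$. Its tangent at $0.85$ exceeds $-0.143$ at $x=0$, and exceeds $0.0751$ at $x=1$. The tangent thus lies above $0.229x-0.154$ on $[0,1]$, and so does $P$. This proves~\eqref{eq:partM}.

\section{Proof of Proposition \ref{prop:inner}}

We use doubled coordinates and constant weight blocks, as in~\cite{AB99}, together with a random parity check matrix.

Let $m=s+10L$. View a vector $\ve{v}$ of length $m$ as $s$ \emph{free} symbols followed by $L$ blocks of ten symbols, and let $\ve{v}^{(2)}$ be $\ve{v}$ with each symbol written twice. Let $W$ be the set of binary $\ve{v}$ in which every block has weight five.

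For $\ve{a}\in\{0,1\}^{2m}$, let $D(\ve{a})$ be the set of all $\ve{d}\in\{0,\pm1\}^m$ that sum to zero on each block and satisfy $\ve{a}+\ve{d}^{(2)}\in\{0,1\}^{2m}$. Such a $\ve{d}$ is supported on the positions where $\ve{a}$ has the pair $00$ or $11$. Suppose there are $t_0$ such positions among the free symbols, and $t_i$ in block $i$, of which $j_i$ carry $11$. Then
\begin{align*}
|D(\ve{a})|=2^{t_0}\prod_{i=1}^L\binom{t_i}{j_i}.
\end{align*}
By the law of large numbers, all but a vanishing fraction of the words $\ve{a}$ have $\log|D(\ve{a})|=\frac s2+\lambda L+o(m)$, where
\begin{align*}
\lambda=\sum_{t=0}^{10}\sum_{j=0}^t2^{-10-t}\binom{10}t\binom tj\log\binom tj\approx2.8493 .
\end{align*}

Fix a small $\theta>0$, and let $\ve{H}$ be a uniformly random $r\times m$ matrix over $\mathbb{F}_2$ with $r\geq\frac s2+\lambda L+\theta m$. Let $\m{C}_1$ consist of the words $\ve{a}$ for which $\ve{H}\ve{d}\neq\ve{0}\pmod2$ for every nonzero $\ve{d}\in D(\ve{a})$. By the union bound and Markov's inequality, $|\m{C}_1|=(1-o(1))2^{2m}$ with probability tending to one.

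Let $\m{C}_2$ be any set of words $\ve{v}^{(2)}$ with $\ve{v}\in W$ and a common syndrome $\ve{H}\ve{v}$. If $\ve{a}+\ve{v}^{(2)}=\ve{a}'+\ve{v}'^{(2)}$, then $\ve{v}-\ve{v}'$ lies in $D(\ve{a})$ and has zero syndrome, so it vanishes. Thus $(\m{C}_1,\m{C}_2)$ is a zero-error codebook pair.

For the first claim, take $L=0$ and $r=\lceil(\frac12+\theta)m\rceil$, and let $\m{C}_2$ be the doubled kernel of $\ve{H}$. Then let $\theta\to0$.

For the second claim, take $s=10.25L$ and $r=7.976L$, with $L$ a large multiple of $1000$. Then $\frac s2+\lambda L<7.975L$, while $\log\binom{10}5>7.977$. The $\binom{10}5^L$ vectors in $W$ whose free symbols vanish have uniform and pairwise independent syndromes. By Chebyshev's inequality, they miss any given syndrome with probability $o(1)$. Fix $\ve{H}$ such that $|\m{C}_1|=(1-o(1))2^{2m}$ and at most half of the syndromes are missed.

Now append extra binary symbols, each with its own column in $\ve{H}$. Allowing one more symbol with a random column squares the missed fraction in expectation. Hence, with $\lceil\log(r+1)\rceil$ suitably chosen columns, no syndrome is missed. The second user doubles the extra symbols too, and the first user sends $01$ on each of these pairs. The receiver reads the extra symbols directly, so the zero-error argument above still applies.

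For each value of the free symbols, choose one completion with zero syndrome. The resulting codebook is systematic, and its rate tends to $10.25/40.5>0.253$. This proves the proposition.

Taking $s=0$ and a most frequent syndrome instead gives the rate $\frac1{20}(\log252-\lambda)\approx0.2564$, in agreement with Wiman's value~\cite{Wiman17}. We claim no novelty for that rate; our addition is the systematic form.

\section{Discussion}

The proofs use one erasure channel in two ways. It is more informative about the codeword than the coupled word $\ve{A}$, so whenever $\ve{A}$ predicts the next bit, the revealed bits are redundant. It also serves as a substitute for the disagreement set, which lets us carry that redundancy over to the receiver. The zero-error property enters only through Lemma~\ref{lem:reduce}.

We have not proved that $C_{\rm lin}=\frac14$, but we suspect that this is the case. It would follow from the inequality $\E\rho(\ve{A})\leq n/4$ for all linear codebooks, which holds with equality for the repetition codes of lengths two and three. For $p_j=\frac14$ and $\kappa_j=\frac12$, equation~\eqref{eq:Q} gives the identity
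\begin{align*}
\E\big[p_j(1-M_j^2)+(Q_j-p_j)\big]=\tfrac14 .
\end{align*}
Our remaining gap of $0.023$ therefore has two sources: the positive part in~\eqref{eq:linsum}, and the failure of~\eqref{eq:cond} for these parameters when $M_j\neq0$. By Proposition~\ref{prop:inner}, lowering the constant in Theorem~\ref{thm:lin} to $0.253$ would already show that linear codebooks are strictly weaker than systematic ones at the corner.

\end{document}
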